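# CORE DETERMINING CLASS: A SHORT PROOF OF THE EXACT CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

A finite bipartite graph linking unobserved events to observed outcomes restricts the distribution of the events through one inequality for each set of events. Luo and Wang characterized the irredundant inequalities when the graph is connected and every outcome has positive probability. We give a short proof under the same assumptions. One transfer of mass produces a distribution that violates a prescribed inequality of their class and no other. Two choices of a connected component turn any violated inequality into a violated inequality of their class. The proof needs no duality, polyhedral theory or limiting argument. It also shows that the class is the unique smallest Core Determining Class.

*Keywords*: Core Determining Class, Bipartite Graph, Inequality Selection, Partial Identification

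## 1. Introduction.

Consider a model in which an unobserved event determines only a set of possible outcomes, as in a game with several equilibria. The probability of a set of events cannot exceed the probability of the outcomes compatible with it. This gives exponentially many inequalities, and one would like to keep only those that are needed.

Theorem 1 of Luo and Wang (2016), hereafter LW, identifies these inequalities for a finite connected graph and an outcome distribution with full support. This paper reproves that theorem in two steps.

(1) For each set in their class, we write down a distribution that violates its inequality alone.

(2) For each distribution that violates some inequality, we find a violated inequality in their class.

Both steps are proved from the definitions, and Appendix A contains the whole argument. LW also prove an independent theorem on selecting inequalities from noisy data. We include a finite-sample version for completeness, without claiming a new method for it.

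The problem comes from Galichon and Henry (2011), and Chesher and Rosen (2012) remove part of the redundancy. LW analyze equality cases for Farkas multipliers, first without and then with the constraint on total mass. The closest later work is Luo, Ponomarev and Wang (2025), following Ponomarev (2022), whose proof is the simplest known to us. We describe it from memory, not having the text at hand. It constructs a selection mechanism at which only the given inequality binds, verifies this by cases, and concludes by a polyhedral argument. The starting distribution in our Lemma 1 is a selection of that kind, and that idea is theirs.

Our simplification is to move a specified mass between two specified events. Only a set containing the recipient and omitting the donor can then be violated, and connectivity identifies that set at once. This removes both the cases and the passage from "binding" to "irredundant". Step (2) then proves necessity of the criterion and sharpness of the class together.

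The same connectivity criterion is known in combinatorial optimization. Wallace and Wets (1993) obtain it for the Gale–Hoffman inequalities. Valencia and Villarreal (2005, Proposition 4.6) obtain it for the edge cone of a bipartite graph, using Farkas' Lemma and ranks of incidence matrices. Step (2) adapts the standard decomposition of a cut into minimal cuts.

Section 2 sets up the model, and Section 3 states the characterization. Section 4 treats noisy data, and Section 5 concludes. Proofs are in the appendices.

## 2. Core Determining Class.

Let $G=(\mathcal U,\mathcal Y,\varphi)$ be a finite bipartite graph with events $\mathcal U$, outcomes $\mathcal Y$ and vertex set $V=\mathcal U\sqcup\mathcal Y$. Write $\varphi(A)$ for the neighbors of $A\subset\mathcal U$ and $\varphi^{-1}(B)$ for the neighbors of $B\subset\mathcal Y$. A set of vertices is *connected* if the subgraph it induces is connected, and its *components* are those of that subgraph. Let $\mu$ be a probability measure on $\mathcal Y$.

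**Assumption C.1** (Non-Degeneracy). *$G$ is connected, and $\mu(y)>0$ for all $y\in\mathcal Y$.*

This assumption is maintained in Sections 2 and 3. By Artstein (1983), a probability measure $v$ on $\mathcal U$ is compatible with the model exactly when

$$v(A)\leqslant\mu(\varphi(A))\qquad\text{for all }A\subset\mathcal U. \tag{2.1}$$

That result motivates (2.1) but is not used below. We say that $v$ *violates* $A$ if $v(A)>\mu(\varphi(A))$.

**Definition 2.1** (Set $\mathcal S^*$). *A collection of subsets of $\mathcal U$ is a Core Determining Class if every probability measure that violates some subset of $\mathcal U$ violates a member of the collection. The exact Core Determining Class $\mathcal S^*$ consists of the sets $A$ for which some probability measure violates $A$ and no other set.*

**Comment 2.1.** This is Definition 3.6 of LW with the maximum written out. As in their model, $v$ is a probability measure, so the constraints $v\geqslant0$ and $v(\mathcal U)=1$ are always retained.

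## 3. Exact Core Determining Class.

For $A\subset\mathcal U$ put $\overline A:=A\cup\varphi(A)$, and call $\overline A$ and $V\setminus\overline A$ the two *sides* of $A$. We use one fact repeatedly:

$$\text{every edge leaving }\overline A\text{ joins an outcome in }\varphi(A)\text{ to an event outside }A. \tag{3.1}$$

**Definition 3.1** (Set $\mathcal S'$). *$\mathcal S'$ consists of the non-empty $A\subset\mathcal U$ such that $\varphi(A)\neq\mathcal Y$ and both sides of $A$ are connected.*

If $A\in\mathcal S'$, there is an outcome outside $\varphi(A)$, and its neighbors lie outside $A$. Thus both sides contain an event and an outcome. Since the sides are connected, every vertex has a neighbor on its own side.

**Lemma 1** (One Transfer). *For each $A\in\mathcal S'$, some probability measure violates $A$ and no other set.*

**Lemma 2** (Two Components). *A probability measure that violates some set violates a member of $\mathcal S'$.*

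LW state their theorem in terms of the following collections. We express their "self-connectedness" as connectedness in $G$.

**Definition 3.2** (Sets $\mathcal S_u$, $\mathcal S_u'$, $\mathcal S_y'$ and $\mathcal S_y^{-1}$).

*(1) $\mathcal S_u$ consists of the non-empty $A\subsetneq\mathcal U$ for which some non-negative measure, of any total mass, violates $A$ and no other set.*

*(2) $\mathcal S_u'$ consists of the non-empty $A\subsetneq\mathcal U$ such that $\overline A$ is connected and every event outside $A$ has a neighbor outside $\varphi(A)$.*

*(3) $\mathcal S_y'$ consists of the non-empty $B\subsetneq\mathcal Y$ such that $B\cup\varphi^{-1}(B)$ is connected and every outcome outside $B$ has a neighbor outside $\varphi^{-1}(B)$.*

*(4) $\mathcal S_y^{-1}:=\{\mathcal U\setminus\varphi^{-1}(B): B\in\mathcal S_y'\}$.*

**Theorem 1.** *Under Assumption C.1,*

$$\mathcal S^*=\mathcal S'=\mathcal S_u\cap\mathcal S_y^{-1}=\mathcal S_u'\cap\mathcal S_y^{-1}.$$

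*In particular, $\mathcal S^*$ does not depend on $\mu$. A collection is a Core Determining Class if and only if it contains $\mathcal S^*$.*

**Comment 3.1.** The measure constructed for Lemma 1 violates $A$ by at least $\min_y\mu(y)/|\varphi^{-1}(y)|$. This gives an explicit lower bound on what LW call the separation of the inequality.

**Example 1** (Example 2 of LW). Let $\mathcal Y=\{y_1,\dots,y_4\}$, $\varphi(u_j)=\{y_j\}$ for $j\leqslant4$, and $\varphi(u_5)=\mathcal Y$. Then $\mathcal S'$ consists of $\{u_1\},\dots,\{u_4\}$. Take $\mu$ uniform and $A=\{u_1\}$. Dividing each outcome's mass equally among the neighbors on its own side gives $(2,1,1,1,3)/8$. Moving $1/8$ from $u_5$ to $u_1$ gives $(3,1,1,1,2)/8$, which violates only $\{u_1\}$.

## 4. Selection under noise.

This section is independent of Section 3. Let $Q:=\{v\geqslant0:Mv\leqslant b\}$, where $M$ has rows $M_1,\dots,M_m$. Define

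$$c_j:=\sup\{M_jv-b_j: v\geqslant0,\ M_kv\leqslant b_k\text{ for }k\neq j\},$$

and put $\mathcal I_0:=\{j:c_j>0\}$ and $s_0:=|\mathcal I_0|$. Given an estimate $\widehat b$ and tolerances $\lambda_j\geqslant0$, the procedure of LW chooses an $m\times m$ matrix $\widehat\Pi$ minimizing $\sum_k\max_j\Pi_{jk}$ subject to $\Pi\geqslant0$, $\Pi M\geqslant M$ and

$$\sum_{k\neq j}\Pi_{jk}(\widehat b_k-\lambda_k)\leqslant(1-\Pi_{jj})(\widehat b_j+\lambda_j)\quad\text{for all }j. \tag{4.1}$$

For $0<\eta<1$ it selects $\widehat{\mathcal I}_\eta:=\{k:\max_j\widehat\Pi_{jk}\geqslant\eta\}$. Put $\lambda:=\max_j\lambda_j$.

**Assumption C.2** (Sparsity and Noise). *(1) Some $\widetilde\Pi\geqslant0$, with zero columns outside $\mathcal I_0$ and row sums at most $K\geqslant1$, satisfies $\widetilde\Pi M\geqslant M$ and $\widetilde\Pi b\leqslant b$. (2) $c_j\geqslant c>0$ for all $j\in\mathcal I_0$. (3) With probability at least $1-\alpha$, $|\widehat b_j-b_j|\leqslant\lambda_j$ for all $j$.*

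**Theorem 2.** *Suppose Assumption C.2 holds and $c>2\lambda\,(1+Ks_0/(1-\eta))$. Then, with probability at least $1-\alpha$, the matrix $\widehat\Pi$ exists and:*

*(1) $|\widehat{\mathcal I}_\eta|\leqslant Ks_0/\eta$;*

*(2) $\widehat{\mathcal I}_\eta\supset\mathcal I_0$;*

*(3) if $v\geqslant0$ and $M_jv\leqslant\widehat b_j$ for $j\in\widehat{\mathcal I}_\eta$, then $M_jv\leqslant b_j+\lambda_j$ for $j\in\mathcal I_0$, and $M_jv\leqslant b_j+K\lambda$ for all $j$;*

*(4) every $v\in Q$ satisfies $M_jv\leqslant\widehat b_j+\lambda_j$ for all $j$.*

**Comment 4.1.** For $s_0\geqslant1$, the growth condition $Ks_0\lambda/c\to0$ of LW implies our condition on $c$ in large samples. Their statement of (3) can be read as giving tolerance $\lambda_j$ in every row. Their proof addresses only the rows in $\mathcal I_0$, and for the other rows we claim only $K\lambda$.

## 5. Conclusion.

For a finite connected graph and an outcome distribution with full support, the inequality of a non-empty set $A$ is irredundant exactly when $\varphi(A)\neq\mathcal Y$ and both sides of $A$ are connected. Both directions have short constructive proofs. One exhibits the distribution that makes the inequality necessary, and the other locates a necessary inequality that rejects any given infeasible distribution.

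## 6. Reference.

Artstein, Z. (1983). Distributions of random sets and random selections. Israel Journal of Mathematics, 46(4), 313–324.

Chesher, A., Rosen, A. (2012). Simultaneous equations models for discrete outcomes: coherence, completeness, and identification. cemmap working paper CWP21/12.

Galichon, A., Henry, M. (2011). Set identification in models with multiple equilibria. The Review of Economic Studies, 78(4), 1264–1298.

Luo, Y., Ponomarev, K., Wang, H. (2025). Selecting inequalities for sharp identification in models with set-valued predictions. Working paper.

Luo, Y., Wang, H. (2016). Core determining class: construction, approximation and inference. Working paper, version of December 15.

Ponomarev, K. (2022). Selecting inequalities for sharp identification in models with set-valued predictions. Working paper.

Valencia, C. E., Villarreal, R. H. (2005). Explicit representations by halfspaces of the edge cone of a graph. arXiv:math/0506281.

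Wallace, S. W., Wets, R. J.-B. (1993). The facets of the polyhedral set determined by the Gale–Hoffman inequalities. Mathematical Programming, 62, 215–222.

## 7. Appendix A: Proofs in Section 3.

**Proof of Lemma 1.** Let each outcome $y$ pay out $\mu(y)$ in equal shares to the neighbors on its own side. Let $p(u)$ be the total received by $u$, and let $\delta>0$ be the smallest share. For any $C\subset\mathcal U$, everything that $C$ receives is paid by $\varphi(C)$, so

$$\mu(\varphi(C))-p(C)=\text{the sum of the shares paid from }\varphi(C)\text{ to }\mathcal U\setminus C. \tag{7.1}$$

This is non-negative, and it is zero for $C=A$. Choose events $u^+\in A$ and $u^-\notin A$, and obtain $v$ from $p$ by moving mass $\delta$ from $u^-$ to $u^+$. Since $u^-$ received a share, $v$ is a probability measure. It violates $A$ by $\delta$.

Suppose $v$ violates $C$. Then $u^+\in C$ and $u^-\notin C$, and the sum in (7.1) is less than $\delta$, hence empty. Every edge within a side of $A$ carries a share, so by (3.1) no such edge leaves $\overline C$. Both sides are connected, so $\overline C$ contains the side of $u^+$ and misses the side of $u^-$. Thus $C=A$. □

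**Proof of Lemma 2.** Let $v$ violate $A$. Give each event the weight $w(u)=v(u)$ and each outcome the weight $w(y)=-\mu(y)$. Then $w(V)=0$, and a set $C$ is violated exactly when $w(\overline C)>0$.

Choose a component $P$ of $\overline A$ with $w(P)>0$. Since $w(V\setminus P)<0$, we can choose a component $N$ of $V\setminus P$ with $w(N)<0$. Put $X:=V\setminus N$ and $C:=X\cap\mathcal U$. Then $w(X)>0$, so $C$ is non-empty, and $N$ contains an outcome.

The set $X$ is connected, because $G$ is connected and so every component of $V\setminus P$ has an edge to $P$. In particular, each outcome in $X$ has a neighbor in $C$, so $X\subset\overline C$. An edge leaving $X$ goes from $P$ to $N$. It therefore leaves $\overline A$, and by (3.1) its end in $X$ is an outcome. Hence $\varphi(C)\subset X$, and $X=\overline C$.

So $C$ is violated, its sides are the connected sets $X$ and $N$, and $\varphi(C)\neq\mathcal Y$. □

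**Proof of Theorem 1.** Lemma 1 gives $\mathcal S'\subset\mathcal S^*$. If a probability measure violates only $A$, Lemma 2 gives $A\in\mathcal S'$. Hence $\mathcal S^*=\mathcal S'$. Every Core Determining Class contains $\mathcal S^*$ by definition, and every collection containing $\mathcal S^*$ is a Core Determining Class by Lemma 2.

It remains to translate into the notation of LW. Let $A\in\mathcal S'$ and $B:=\mathcal Y\setminus\varphi(A)$. Then $A\in\mathcal S^*\subset\mathcal S_u$. Every event outside $A$ has a neighbor on its own side, that is, in $B$. So $A\in\mathcal S_u'$ and $\varphi^{-1}(B)=\mathcal U\setminus A$. The set $B\cup\varphi^{-1}(B)=V\setminus\overline A$ is connected, and every outcome outside $B$ has a neighbor in $A$. Thus $B\in\mathcal S_y'$ and $A\in\mathcal S_y^{-1}$.

Conversely, let $A=\mathcal U\setminus\varphi^{-1}(B)$ with $B\in\mathcal S_y'$. The outcomes outside $B$ are exactly those with a neighbor in $A$. So $\varphi(A)=\mathcal Y\setminus B\neq\mathcal Y$, and $V\setminus\overline A=B\cup\varphi^{-1}(B)$ is connected. If $A\in\mathcal S_u'$, then $\overline A$ is connected by definition. If $A\in\mathcal S_u$, then $\overline A$ is again connected, since otherwise the inequality of $A$ would be the sum of the inequalities of the event sets of its components. In either case $A\in\mathcal S'$. □

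## 8. Appendix B: Proof in Section 4.

**Proof of Theorem 2.** We follow the argument of LW. On the event in Assumption C.2(3),

$$b_k-2\lambda\leqslant\widehat b_k-\lambda_k\leqslant b_k\leqslant\widehat b_k+\lambda_k\leqslant b_k+2\lambda\quad\text{for all }k.$$

This gives (4). Replace the rows of $\widetilde\Pi$ indexed by $\mathcal I_0$ with the corresponding rows of the identity matrix. The result is feasible and has objective value at most $Ks_0$. So the linear program has a minimizer, of value at most $Ks_0$. This gives (1) and bounds every row sum of $\widehat\Pi$ by $Ks_0$.

Suppose $j\in\mathcal I_0\setminus\widehat{\mathcal I}_\eta$, so that $t:=1-\widehat\Pi_{jj}>1-\eta$. Choose $v\geqslant0$ satisfying all other rows, with $M_jv\geqslant b_j+c$. From $\widehat\Pi M\geqslant M$ and (4.1),

$$t(b_j+c)\leqslant tM_jv\leqslant\sum_{k\neq j}\widehat\Pi_{jk}b_k\leqslant t(b_j+2\lambda)+2\lambda Ks_0.$$

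This contradicts the condition on $c$ and proves (2).

For $v$ as in (3), part (2) gives $M_jv\leqslant\widehat b_j\leqslant b_j+\lambda_j$ for $j\in\mathcal I_0$. Applying $\widetilde\Pi$ then gives $M_jv\leqslant b_j+K\lambda$ for all $j$. □
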